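# A Sharp Precision Threshold for the Learning Algorithm of the Continuous Multi-Valued Neuron

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xu and Liang proved that a modified discrete multi-valued neuron (MVN) learns every $k$-separable set with a real learning rate, and left the same question open for the continuous MVN. We answer it for the unnormalized continuous rule, which corrects a sample when its angular error is at least $\lambda$. With rates between two positive constants, convergence on all $k$-separable sets is guaranteed if and only if $\lambda\ge 2\pi/k$. This is twice the tolerance that classification allows. For every smaller $\lambda$ we construct $2k$ samples on which the precision is attainable, yet any constant rate fails from an open set of initial weights, in every order of presentation. Under an adversarial order, a second finite set defeats all positive rates, even rates chosen with knowledge of the optimal weights. We also bound the number of updates in the convergent case. From zero weights, for $\lambda\le 2\pi/3$ and unrestricted dimension, the bound is asymptotically optimal among all positive online rates as the margin tends to zero.**

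*Keywords*—Complex-valued neural networks, Multi-valued neuron, Error-correction learning, Lower bounds

## I. Introduction

The MVN [1] is a classifier with complex weights whose inputs and output lie on the unit circle. Let $k\ge2$, $\varepsilon=e^{2\pi i/k}$ and $E_k=\{1,\varepsilon,\dots,\varepsilon^{k-1}\}$. A sample consists of an input vector $X=(1,x_1,\dots,x_n)$ with $|x_j|=1$ and a label $y\in E_k$. We put $D=n+1$ and write $W\cdot X$ for the dot product without conjugation.

The discrete MVN outputs $\varepsilon^j$ when $2\pi j/k\le\arg(W\cdot X)<2\pi(j+1)/k$. A finite learning set is *$k$-separable* if some weighting vector gives every sample a nonzero weighted sum and the correct output.

The continuous MVN [2], [3] has the activation function $P(z)=z/|z|$, with $P(0)=1$. Its learning rule is

$$W_{r+1}=W_r+\frac{C_r}{D}\bigl(y_r-P(W_r\cdot X_r)\bigr)\overline{X_r},\tag{1}$$

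where $r$ counts the updates and $C_r$ is the learning rate. The *normalized* rule replaces $C_r$ by $C_r/|W_r\cdot X_r|$. These are rules (6) and (7) of [5].

The angular error of a sample is $|\psi|$, where $\psi=\operatorname{Arg}(\bar y\,P(W\cdot X))\in(-\pi,\pi]$. A precision $\lambda\in(0,\pi]$ is fixed. A presented sample causes an update if $|\psi|\ge\lambda$, and leaves the weights unchanged otherwise. The algorithm *converges* if it reaches weights for which all samples have $|\psi|<\lambda$. To conclude from this that the root of unity nearest to the output is the label, one needs $\lambda\le\pi/k$.

We represent a sample by $U=\bar yX$. Every vector with entries of modulus one and zeroth entry in $E_k$ represents a sample. With $z=W\cdot U=|z|e^{i\psi}$ and $\delta=1-e^{i\psi}$, rule (1) becomes

$$W'=W+\frac CD\,\delta\,\overline U=W+s\,d\,\overline U,\qquad d=\frac{\delta}{|\delta|},\quad s=\frac{C|\delta|}{D}.\tag{2}$$

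*Definition 1.1:* Let $0\le\mu<\pi/2$ and $\rho>0$. A learning set has *type* $(\mu,\rho)$ if there is a vector $W_{opt}$ of Euclidean norm one such that every sample satisfies

$$|\operatorname{Arg}(W_{opt}\cdot U)|\le\mu,\qquad |W_{opt}\cdot U|\ge\rho\sqrt D.\tag{3}$$

We call $\rho$ the margin.

A rotation of the weights shows that a finite set is $k$-separable exactly when it has a type with $\mu<\pi/k$; see [5, (33)]. If $\mu<\lambda$, then $W_{opt}$ attains the precision $\lambda$.

Finite convergence of the MVN rules on $k$-separable sets was asserted in [3]. Xu and Liang [5] pointed out a gap in the proof, and observed that its repair [4] needs complex rates that depend on the unknown $W_{opt}$. They gave a counterexample for the discrete rules with $k=2$. They then centered the sectors, so that the output is the root of unity nearest to the weighted sum, and proved the following.

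*Theorem 1.1 ([5, Theorem 4.1]):* Replace $P$ in (1) by the centered discrete activation, and update on misclassified samples. If the rates lie between two positive constants, then only finitely many updates occur on a $k$-separable set.

The continuous rules do learn the counterexample of [5], and their convergence with real rates is posed as an open problem in [5, Remarks 2.3 and 3.1]. The closest positive result we know is due to Georgiou [6], who showed that a continuous complex perceptron learns exactly representable data, the case $\mu=0$, to any precision. The later paper [7] concerns discrete activations. Our main result determines how far Theorem 1.1 extends to rule (1).

*Theorem 1.2:* Let $k\ge2$ and $0<\lambda\le\pi$.

(a) If $\lambda\ge2\pi/k$ and the rates lie between two positive constants, then (1) makes finitely many updates on every $k$-separable set, from any initial weight and in any order.

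(b) If $\lambda<2\pi/k$, there is a $k$-separable set of $2k$ samples with the following property. For each constant rate $C>0$ there is a nonempty open set of initial weights from which (1) does not converge in any order.

(c) If $\lambda<2\pi/k$, there are a finite $k$-separable set and a way of selecting the next sample from the current weights such that (1), started at zero, does not converge for any choice of positive rates.

In (b) and (c), some weighting vector attains the precision $\lambda$.

Parts (b), (a) and (c) are proved in Sections II, III and IV, respectively. Section IV also gives a lower bound on the number of updates in the convergent case.

## II. Examples of the continuous MVN learning

We construct sets on which exactly one sample violates the precision at each moment, so that the order of presentation has no effect. Let

$$L\ge2,\qquad \frac1L\le p<1,\qquad q=\frac{1-p}{L-1},\qquad 0<\nu<\frac\pi2 .$$

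Then $0<q\le p$. Consider $2L$ samples $U_{j,\sigma}$, where $0\le j<L$, divided into two groups by the sign $\sigma=\pm1$.

*Theorem 2.1:* Suppose that

$$\frac1D\,\overline{U_{l,\tau}}\cdot U_{j,\sigma}=\begin{cases}1,&\tau=\sigma,\ l=j,\\ p-q,&\tau=\sigma,\ l\ne j,\\ p\,e^{2i\sigma\nu},&\tau=-\sigma,\end{cases}\tag{4}$$

and

$$0\le 2\nu-\lambda<\operatorname{Arg}\bigl(1-q+qe^{2i\nu}\bigr).\tag{5}$$

Then the set has type $(\nu,\sqrt p)$. For every constant rate $C>0$ there is an initial weight from which (1) does not converge in any order. If $\lambda<2\nu$, the same holds for all initial weights in a neighborhood of this one.

*Proof:* Put

$$W_{opt}=\frac{e^{i\nu}}{L\sqrt{pD}}\sum_{l}\overline{U_{l,+1}}.$$

Since $1+(L-1)(p-q)=Lp$, condition (4) gives $\|W_{opt}\|=1$ and

$$W_{opt}\cdot U_{j,\sigma}=\sqrt{pD}\,e^{i\sigma\nu}.\tag{6}$$

This proves the first assertion. Multiplying the rate and the initial weight by the same positive number only rescales the trajectory, so we assume $C=1$.

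Let $\delta_\sigma=1-e^{2i\sigma\nu}$. We consider weights $V$ for which

$$V\cdot U_{j,\sigma}=1-t_{j,\sigma}\delta_\sigma,\qquad 0\le t_{j,\sigma}\le1,\tag{7}$$

and call $t_{j,\sigma}$ the *counter* of the sample. We say that $V$ is in *state* $\sigma$ if the counters are, in some order within each group,

$$\begin{aligned}&p,\ p+q,\ \dots,\ p+(L-1)q=1&&\text{in group }\sigma,\\&0,\ q,\ \dots,\ (L-1)q=1-p&&\text{in group }-\sigma.\end{aligned}\tag{8}$$

*Step 1: a weight in state $+1$ exists.* Let the coefficients $c_{l,\tau}$ sum to zero within each group. By (4), the vector $D^{-1}\sum c_{l,\tau}\overline{U_{l,\tau}}$ has the weighted sums $(1-p+q)c_{j,\sigma}=Lq\,c_{j,\sigma}$. By (6), adding a complex multiple of $W_{opt}$ then yields any weighted sums whose group means satisfy $m_+=e^{2i\nu}m_-$. In state $+1$ the means are

$$m_+=\frac{1-p}2+\frac{1+p}2e^{2i\nu},\qquad m_-=\frac{1+p}2+\frac{1-p}2e^{-2i\nu},$$

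and they satisfy this relation. Let $V_1$ be a weight in state $+1$.

*Step 2: in either state, exactly one sample violates the precision.* The points (7) lie on the chord from $1$ to $e^{2i\sigma\nu}$, which does not contain zero. A sample with counter $t$ has the angular error

$$\theta(t)=\operatorname{Arg}(1-t+te^{2i\nu}).$$

This function increases from $0$ to $2\nu$, and $\theta(1-t)=2\nu-\theta(t)$. One sample has counter $1$ and error $2\nu\ge\lambda$. All other counters are at most $1-q$, and $\theta(1-q)=2\nu-\theta(q)<\lambda$ by (5).

*Step 3: the update changes state $\sigma$ into state $-\sigma$.* The violating sample has $z=e^{2i\sigma\nu}$, so $\delta=\delta_\sigma$. By (2) and (4), its counter becomes $0$, and the other counters of group $\sigma$ decrease by $p-q$. They become $q,2q,\dots,(L-1)q$. Each weighted sum of group $-\sigma$ changes by

$$p\,e^{-2i\sigma\nu}\delta_\sigma=-p\,\delta_{-\sigma},$$

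so its counter increases by $p$. This gives state $-\sigma$.

Hence the sequence of updated weights $V_1,V_2,\dots$ does not depend on the order, and none of its terms meets the precision.

*Step 4: stability.* Suppose that $\lambda<2\nu$. The weighted sums along $(V_r)$ take finitely many values, all nonzero and none with error exactly $\lambda$. So there is $\eta>0$ such that, for every $r$, each $W$ with $\|W-V_r\|<\eta$ has nonzero weighted sums and the same unique violating sample $U$ as $V_r$.

The update changes only the component along $\overline U$. Let $z=W\cdot U$. After the update we have $V_{r+1}\cdot U=1$ and $W'\cdot U=1+z-z/|z|$. Since $|V_r\cdot U|=1$,

$$|(W'-V_{r+1})\cdot U|=\bigl||z|-1\bigr|\le|(W-V_r)\cdot U|.\tag{9}$$

Therefore $\|W'-V_{r+1}\|\le\|W-V_r\|$. By induction, a trajectory that starts within $\eta$ of $V_1$ stays within $\eta$ of $(V_r)$ and never converges. ■

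*Example 2.1:* Let $L=k$ and $D=2k$, and put

$$U_{j,\sigma}=\bigl(F_j,\ \sigma F_j,\ e^{i\sigma\nu},\ e^{i\sigma\nu}\bigr),\qquad F_j=(\varepsilon^{-j},\varepsilon^{-2j},\dots,\varepsilon^{-(k-1)j}).\tag{10}$$

This sample has the label $\varepsilon^j$. The product $\overline{F_l}\cdot F_j$ equals $k-1$ for $l=j$ and $-1$ otherwise, so (4) holds with $p=q=1/k$.

Let $\lambda<2\pi/k$. Condition (5) holds at $\nu=\lambda/2$, and by continuity it holds for all slightly larger $\nu$. Choosing such a $\nu$ with

$$\lambda/2<\nu<\min\{\lambda,\pi/k\}\tag{11}$$

proves Theorem 1.2(b).

For instance, take $k=2$, $\lambda=\pi/2$, $\nu=\pi/3$ and $\omega=e^{i\pi/3}$. The samples are

$$\begin{aligned}X_1&=(1,1,\omega,\omega),&X_2&=(1,-1,\bar\omega,\bar\omega)&&\text{with label }1,\\X_3&=(1,1,-\omega,-\omega),&X_4&=(1,-1,-\bar\omega,-\bar\omega)&&\text{with label }-1.\end{aligned}$$

The weight $(0,0,1,1)$ has error $60^\circ$ on each of them, well within the precision of $90^\circ$. Table I shows the cycle that (1) follows with $C=1$.

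TABLE I. WEIGHTS AND ANGULAR ERRORS IN EXAMPLE 2.1

| $r$ | $8W_r$ | $X_1$ | $X_2$ | $X_3$ | $X_4$ |
|---|---|---|---|---|---|
| 1 | $(-3,\ \sqrt3i,\ 2+\sqrt3i,\ 2+\sqrt3i)$ | **120°** | 60° | 60° | 0° |
| 2 | $(-\sqrt3i,\ 3,\ 2-\sqrt3i,\ 2-\sqrt3i)$ | 0° | **120°** | 60° | 60° |
| 3 | $(3,\ -\sqrt3i,\ 2+\sqrt3i,\ 2+\sqrt3i)$ | 60° | 0° | **120°** | 60° |
| 4 | $(\sqrt3i,\ -3,\ 2-\sqrt3i,\ 2-\sqrt3i)$ | 60° | 60° | 0° | **120°** |
| 5 | $8W_1$ | **120°** | 60° | 60° | 0° |

*Example 2.2:* For $k\ge3$ and every $\lambda<2\pi/k$, there is also a $k$-separable counterexample with all inputs in $E_k$.

Let $L\ge8$ be a multiple of $k$, and let $0<b<L/2$ be an integer. Let $g\in E_k^L$ have $b$ entries $\varepsilon$ and $L-b$ entries $1$. Write its mean as $\gamma e^{i\nu}$. Then $1/2\le\gamma\le1$ and $0<\nu<\pi/k$. Let $h\in E_k^L$ contain every root equally often.

We define the matrix with rows $U_{j,\sigma}$ by its columns, listing group $+1$ first. For each pair $(\alpha,\alpha')$ of permutations of the $L$ positions, include the two columns

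$$(g\circ\alpha,\ \bar g\circ\alpha'),\qquad (h\circ\alpha,\ h\circ\alpha').$$

Use a column of the second kind as the zeroth one.

The average of the entries of $\overline{U_{l,\tau}}\,U_{j,\sigma}$ over the columns of the first kind is $(L\gamma^2-1)/(L-1)$ for distinct rows of one group. It is $\gamma^2e^{2i\sigma\nu}$ for rows of different groups. For the second kind, the same formulas hold with $\gamma$ replaced by $0$. Hence (4) holds with $p=\gamma^2/2\in[1/8,1/2]$, and $q\ge1/(2L)$.

It remains to satisfy (5). The function $\phi(t)=\operatorname{Arg}(1-t+t\varepsilon)$ is increasing and Lipschitz on $[0,1]$, and $\nu=\phi(b/L)$. Define $t_0\in(0,1/2)$ by $\phi(t_0)=\lambda/2$. For every $\eta>0$ there are arbitrarily large multiples $L$ of $k$ and integers $b$ with $0\le b-Lt_0<\eta$. For rational $t_0$ we can take $b=Lt_0$, and otherwise the multiples of $kt_0$ are dense modulo one. Then $0\le2\nu-\lambda=O(\eta/L)$, whereas

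$$\operatorname{Arg}(1-q+qe^{2i\nu})\ge q\sin2\nu\ge\frac{\sin2\nu}{2L}.$$

Since $\sin2\nu\to\sin\lambda>0$, condition (5) holds for small $\eta$ and large $L$.

Random initialization does not remove the failure.

*Corollary 2.1:* Fix $k\ge2$, $\lambda<2\pi/k$, a constant rate $C>0$ and $v>0$. There is $c>0$ such that, for every $m\ge1$, some $k$-separable set of $2km$ samples with $D=2km$ has the following properties. The precision $\lambda$ is attainable. If the initial weights are independent circular complex Gaussians of mean zero and variance $v/D$, then with probability at least $1-e^{-cm}$ rule (1) does not converge in any order.

*Proof:* Take the set of Example 2.1 with (11), and form the samples $U_{j,\sigma}\otimes(e^{2\pi iab/m})_{b=0}^{m-1}$ for $0\le a<m$. Their normalized Gram matrix consists of $m$ diagonal blocks equal to (4). Adding the $m$ vectors $W_{opt}$ of the blocks gives a weight with error $\nu$ on all samples.

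An update in one block leaves the weighted sums of the other blocks unchanged. The initial weighted sums of different blocks are independent, and their distribution within a block does not depend on $m$. By Theorem 2.1, each block has a fixed positive probability of never meeting the precision in any order. Convergence requires that this happen in none of the blocks. ■

*Remark 2.1:* Along the sequence $(V_r)$, every update occurs at $|z|=1$. The normalized rule with $C=1$, started at $V_1$, therefore follows the same sequence.

## III. Comment

The perceptron argument of Novikoff [8] needs each update to make progress along $W_{opt}$. If $W_{opt}\cdot U$ has argument $\phi$, this progress has the sign of

$$\operatorname{Re}(\bar\delta e^{i\phi})=\cos\phi-\cos(\psi-\phi)=2\sin\frac\psi2\,\sin\Bigl(\frac\psi2-\phi\Bigr).\tag{12}$$

It is positive for all $|\phi|\le\mu$ exactly when $|\psi|>2\mu$. The modified discrete MVN rounds every error to a multiple of $2\pi/k$, so each of its updates meets this condition. The continuous MVN does not round, and the condition must be supplied by $\lambda$.

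The same factor two is familiar from projection algorithms with a dead zone for real linear models [9], [10]. The next theorem adapts these classical arguments to (1).

*Theorem 3.1:* Let the learning set have type $(\mu,\rho)$, where $\kappa=\lambda/2-\mu>0$, and let $0<C_{min}\le C_r\le C_{max}$. In any order, the number of updates of (1) is at most

$$\frac{C_{max}}{C_{min}}\left(\frac1{\rho\sin\kappa}+\frac{\sqrt D\,\|W_1\|}{2C_{max}\sin(\lambda/2)}\right)^2.\tag{13}$$

In particular, it is at most $1/(\rho\sin\kappa)^2$ for a constant rate and $W_1=0$.

*Proof:* At an update we have $|\delta|\ge2\sin(\lambda/2)$ and $\operatorname{Re}(\bar\delta z)=|z|(\cos\psi-1)\le0$. The expression (12) equals $\frac12|\delta|^2\bigl(\cos\phi-\cot(\psi/2)\sin\phi\bigr)$. Since $|\phi|\le\mu$ and $|\cot(\psi/2)|\le\cot(\lambda/2)$,

$$\operatorname{Re}\bigl(\bar\delta\,W_{opt}\cdot U\bigr)\ge G|\delta|^2,\qquad G=\frac{\rho\sqrt D\sin\kappa}{2\sin(\lambda/2)}.\tag{14}$$

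Let $V=(C_{max}/G)W_{opt}$. By (2) and (14),

$$\begin{aligned}\|W'-V\|^2-\|W-V\|^2&=\frac{2C}D\operatorname{Re}\bigl(\bar\delta\,(W-V)\cdot U\bigr)+\frac{C^2|\delta|^2}D\\&\le\frac{C(C-2C_{max})|\delta|^2}{D}\le-\frac{4C_{min}C_{max}\sin^2(\lambda/2)}D.\end{aligned}$$

Summing over the updates and using $\|W_1-V\|\le\|W_1\|+C_{max}/G$ gives (13). ■

A $k$-separable set has $\mu<\pi/k$, so Theorem 1.2(a) follows.

*Remark 3.1:* For $\lambda<\pi$, the condition $\lambda>2\mu$ cannot be relaxed to $\lambda\ge2\mu$, because Example 2.1 permits $\nu=\lambda/2$. The restriction $k\ge3$ in Example 2.2 is also necessary. On a $2$-separable set with inputs $\pm1$, the real part of $W_{opt}$ gives $\mu=0$, so Theorem 3.1 applies for every $\lambda$.

## IV. Lower bounds for arbitrary positive learning rates

Theorem 2.1 covers every order but only constant rates. We now allow all positive rates and choose the order. The rates need not be bounded, and they may depend on $W_{opt}$ and on the sample just presented.

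*Theorem 4.1:* Let $0<\lambda/2<\mu<\pi/k$. There are a finite set of type $(\mu,D^{-1/2})$ and a cone $\mathcal K$ of weights, with nonempty interior, with the following property. For every $W\in\mathcal K\cup\{0\}$, some sample has error greater than $\lambda$, and the update on this sample lies in $\mathcal K$ for every $C>0$.

*Proof:* *Step 1: the learning set.* A *move* is a triple $(\psi,\zeta_0,\zeta_1)$ with

$$\lambda<\psi<2\pi-\lambda,\qquad \zeta_0\in E_k,\qquad |\zeta_1|=1,\qquad |\operatorname{Arg}\zeta_1|\le\mu.$$

Here $\psi$ is read modulo $2\pi$, and the corresponding direction in (2) is $d=e^{i(\psi-\pi)/2}$.

Let $\alpha_0,\alpha_1$ have modulus one. The numbers $d\bar\zeta_1$ fill an arc of length $\pi-\lambda+2\mu>\pi$. Hence some move has $\operatorname{Re}(\bar d\alpha_1\zeta_1)<0$. After a small change of $\psi$, we also have $\operatorname{Re}(\bar d\alpha_0)\ne0$. The elements of $E_k$ sum to zero, so some $\zeta_0$ then gives $\operatorname{Re}(\bar d\alpha_0\zeta_0)<0$.

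By compactness, there are a finite list of moves and a number $\beta\in(0,1/2]$, with $1/\beta$ an integer, such that every pair $(\alpha_0,\alpha_1)$ admits a listed move with

$$\operatorname{Re}(\bar d\alpha_j\zeta_j)\le-2\beta,\qquad j=0,1.\tag{15}$$

Put $K=52/\beta^2$, $m=104/\beta^3$ and $D=2m+2$. The learning set consists of the vectors

$$U=(\zeta_0,\ \zeta_1,\ \underbrace{\xi_1,\dots,\xi_1}_{m},\ \underbrace{\xi_2,\dots,\xi_2}_{m}),\tag{16}$$

where $\zeta_0\in E_k$, $\zeta_1$ occurs in the list, and $\xi_1,\xi_2\in E_M$ for a large integer $M$ chosen below. The vector $W_{opt}=(0,1,0,\dots,0)$ shows that the set has the stated type.

For a weight $W$, let $w_0,w_1$ be its first two entries and let $u_1,u_2$ be its sums over the two blocks. Put $A=|u_1|+|u_2|$ and $B=A/K$, and define

$$\mathcal K=\{W:\ A>0,\ |w_0|\le B,\ |w_1|\le B\}.\tag{17}$$

If $W=0$, a sample with label $\varepsilon$ has error $2\pi/k>\lambda$. Its update has $|w_0|=|w_1|=s$ and $A=2ms\ge Ks$, so it lies in $\mathcal K$.

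*Step 2: the choice of the sample.* Let $W\in\mathcal K$. Write $w_j=|w_j|\alpha_j$ and take a listed move satisfying (15). Put

$$c=w_0\zeta_0+w_1\zeta_1,\qquad \Delta=\bigl||u_1|-|u_2|\bigr|,$$

so that $|c|\le2B$. Let $t$ be the least number with $t\ge B$ and $|te^{i\psi}-c|\ge\Delta$, and put $g=te^{i\psi}-c$. We claim that there are $e_1,e_2$ of modulus one with

$$|u_1|e_1+|u_2|e_2=g,\qquad |e_1+e_2|\le12/K.\tag{18}$$

If $t>B$, then $|g|=\Delta$ and we can take $e_2=-e_1$. If $t=B$, then $\Delta\le|g|\le3B\le A$, so the first equation has a solution. For this solution,

$$\frac A2(e_1+e_2)=g-\frac{|u_1|-|u_2|}2(e_1-e_2)$$

has modulus at most $|g|+\Delta\le6B$. This proves (18).

Choose $\xi_1,\xi_2$ of modulus one with $u_l\xi_l=|u_l|e_l$. The weighted sum of (16) is then $z=te^{i\psi}$, where $t\ge A/K$. Now round $\xi_1,\xi_2$ to $E_M$ and rotate $e_1,e_2$ by the same angles. Each $e_l$ moves by at most $\pi/M$, and $z$ moves by at most $\pi K|z|/M$.

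The list of moves is finite. We can therefore fix $M$, independently of $W$, so large that the rounded sample has $z\ne0$ and error greater than $\lambda$, and its direction $d$ satisfies

$$\operatorname{Re}(\bar d\,w_j\zeta_j)\le-\beta|w_j|\quad(j=0,1),\qquad |e_1+e_2|\le13/K.\tag{19}$$

*Step 3: invariance.* The update with step $s>0$ gives $|u_l'|=\bigl||u_l|e_l+msd\bigr|$. Projecting on $e_l$ and using (19), we obtain

$$A'\ge A-ms|e_1+e_2|\ge A-\frac{13ms}K=K\Bigl(B-\frac{\beta s}2\Bigr).\tag{20}$$

The triangle inequality gives $A'\ge2ms-A$. Moreover, (19) implies

$$|w_j'|^2\le|w_j|^2-2\beta s|w_j|+s^2,\qquad j=0,1.\tag{21}$$

Case I: $s\le\beta B$. The right side of (21) is convex in $|w_j|\in[0,B]$. Since $2\beta s\le B$, it is largest at $|w_j|=B$. Hence

$$|w_j'|^2\le B^2-\beta sB\le(B-\beta s/2)^2.$$

By (20), we have $A'>0$ and $K|w_j'|\le A'$.

Case II: $s>\beta B$. Then $A<Ks/\beta=ms/2$, so $A'>3ms/2$. On the other hand, $K|w_j'|\le A+Ks<ms$.

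In both cases $W'\in\mathcal K$. ■

Choosing $\lambda/2<\mu<\min\{\lambda,\pi/k\}$ proves Theorem 1.2(c). The selected sample has $z\neq0$ whenever $W\in\mathcal K$, so the theorem also applies to the normalized rule started in $\mathcal K$.

We next show that no online choice of positive rates improves substantially on the bound $1/(\rho\sin\kappa)^2$. As in the folklore lower bound for the real perceptron, the samples are nearly orthogonal to the current weight. Here we must also prescribe the phase of the small weighted sum and keep all inputs on the unit circle.

*Theorem 4.2:* Let $k\ge2$, $0<\lambda\le2\pi/3$, $0\le\mu\le\lambda/2$ and $\kappa=\lambda/2-\mu$. Let $\rho>0$, and let $T$ be a positive integer with

$$\rho^2(3+T\sin^2\kappa)<1.\tag{22}$$

Then there are a dimension $D$ and a unit vector $W_{opt}$ with the following property. Take any rule that determines $C_r>0$ from $W_{opt}$ and the samples presented so far, including the current one. There is a list of $T$ samples satisfying (3) such that (1), started at zero, updates on every sample during the first pass through the list.

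*Proof:* Choose a rational $p\ge\rho^2$ such that $b=p(2+T\sin^2\kappa)$ satisfies $p+b<1$. Let $D$ be large, with $pD$ an integer. Besides the zeroth coordinate, we use $pD$ *signal* coordinates and $m=(1-p)D-1$ *free* coordinates. Let $W_{opt}$ be the normalized indicator vector of the signal coordinates. In each sample the signal entries will have a common value $1$ or $e^{\pm i\mu}$, so (3) holds.

*Step 1: two choices of constants.* Since $p+b<1$, we have $pb<(1-p)(1-b)$. Hence we can fix $\eta\in(0,1/2)$ such that, for all large $D$,

$$\frac{\sqrt{pb}+\sqrt T/D}{\sqrt{(m/D)\bigl((1-\eta)^T-b-T/D\bigr)}}\le1-2\eta,\tag{23}$$

with a positive expression under the lower root.

On the disc $|\xi|\le1-\eta$, consider the continuous function

$$f(\xi)=\frac{\operatorname{Im}\xi}{\sqrt{1-(\operatorname{Re}\xi)^2}}\in(-1,1).$$

Its level sets lie on ellipses or on the real axis, so it is not constant on any nonhorizontal segment. The segments in the disc of length $\eta/2$ and direction $ie^{\pm i\lambda/2}$ are nonhorizontal and form a compact family. The oscillation of $f$ on them therefore has a positive lower bound. We take $D$ so large that this bound exceeds $2/m$. Every such segment then contains a point

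$$\xi=\cos\alpha+i(2\ell/m-1)\sin\alpha,\qquad \alpha\in(0,\pi),\quad\ell\in\{0,\dots,m\}.\tag{24}$$

*Step 2: the invariants.* Give all samples a label $y$ with $|\operatorname{Arg}y|\ge2\pi/3$. Let $s_1,s_2,\dots$ be the steps in (2). We maintain the following properties after $r$ updates, where $S=s_1^2+\dots+s_r^2$.

1. The free weights have a common modulus $A$.
2. The signal weights have a common value $a$, with $(\operatorname{Im}a)^2\le S$ and $|\operatorname{Re}a|\le s_1+(s_2+\dots+s_r)\sin\kappa$.
3. $\|W\|^2\ge(1-\eta)^rDS$.

The first sample is $U=(\bar y,1,\dots,1)$. It causes an update because $P(0)=1$, and the three properties then hold for $r=1$.

Suppose that they hold for some $r<T$. The Cauchy–Schwarz inequality gives $p|a|^2\le bS$ and $|w_0|^2\le TS$. Consequently,

$$mA^2=\|W\|^2-pD|a|^2-|w_0|^2\ge DS\bigl((1-\eta)^T-b-T/D\bigr)>0.\tag{25}$$

*Step 3: the next sample.* Choose $\sigma=\pm1$ with $\sigma\operatorname{Im}a\ge0$, and set the signal entries equal to $e^{i\sigma\mu}$. The zeroth and signal coordinates contribute $c=w_0\bar y+pDae^{i\sigma\mu}$ to the weighted sum. We have $|c|\le\sqrt{TS}+D\sqrt{pbS}$, so (23) and (25) give $|c|\le(1-2\eta)mA$.

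Put $d=-i\sigma e^{i\sigma\lambda/2}$, which is the direction in (2) for $\psi=\sigma\lambda$. The points

$$\xi=\bar d\Bigl(te^{i\sigma\lambda}-\frac c{mA}\Bigr),\qquad \eta/2\le t\le\eta,$$

form one of the segments of Step 1. Fix $t$ so that $\xi$ has the form (24). Choose the free entries $U_j$ so that $w_jU_j=Ade^{i\alpha}$ for $\ell$ of them and $w_jU_j=Ade^{-i\alpha}$ for the rest. Then

$$z=c+mAd\,\xi=t\,mA\,e^{i\sigma\lambda}.\tag{26}$$

The angular error is $\lambda$, so an update occurs, with direction $d$ and some step $s>0$.

The new free weights have the common modulus $|Ae^{i\alpha}+s|$, which is property 1. The signal weight becomes

$$a+sde^{-i\sigma\mu}=a+s\sin\kappa-i\sigma s\cos\kappa,$$

and the choice of $\sigma$ gives property 2. Finally, (26) implies $|z|\le\eta\sqrt D\,\|W\|$, and hence

$$\|W'\|^2\ge\|W\|^2-2s|z|+Ds^2\ge(1-\eta)\bigl(\|W\|^2+Ds^2\bigr).$$

This gives property 3 and completes the induction. ■

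*Remark 4.1:* Let $2\mu<\lambda\le2\pi/3$. Let $T^*$ be the worst-case number of updates from zero weights, over all dimensions and all sets of type $(\mu,\rho)$, for the best rate rule of the kind allowed in Theorem 4.2. Theorems 3.1 and 4.2 give

$$\frac{1-3\rho^2}{\rho^2\sin^2(\lambda/2-\mu)}-1\ \le\ T^*\ \le\ \frac1{\rho^2\sin^2(\lambda/2-\mu)}.\tag{27}$$

Thus a constant rate is asymptotically optimal as $\rho\to0$, including the leading constant. At $\lambda=2\mu$ and $\rho^2<1/3$, the worst case is unbounded.

*Remark 4.2:* The obstruction in Theorem 4.1 disappears when complex rates are allowed, and these need not depend on $W_{opt}$. Let $\mu<\lambda\le\pi/2$ and $\sigma=\operatorname{sign}\psi$, and choose $C_r$ so that $C_r\delta=-i\sigma e^{i\sigma\lambda}$. Rule (1) is then the ordinary perceptron for the two half-planes whose intersection is the sector $|\operatorname{Arg}z|<\lambda$. By [8], it makes at most $1/(\rho\sin(\lambda-\mu))^2$ updates from zero weights.

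## V. Conclusions

With real rates between two positive constants, the continuous rule (1) is guaranteed to converge on $k$-separable sets exactly when $\lambda\ge2\pi/k$. The theorem of Xu and Liang therefore does not extend to the precision $\pi/k$ needed for classification. Below the threshold, constant rates can fail in every order, and an adversarial order can defeat all positive rates. In the convergent case, (27) gives the optimal number of updates up to a factor that tends to one with small margin. We have not determined whether a variable rate can restore convergence below the threshold when the order is cyclic, and our convergence theorem does not cover the normalized rule.

## References

[1] N. N. Aizenberg, Yu. L. Ivaskiv and D. A. Pospelov, "About one generalization of the threshold function," *Doklady Akademii Nauk SSSR*, vol. 196, no. 6, 1971 (in Russian).

[2] I. Aizenberg and C. Moraga, "Multilayer feedforward neural network based on multi-valued neurons (MLMVN) and a backpropagation learning algorithm," *Soft Comput.*, vol. 11, no. 2, pp. 169–183, 2007.

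[3] I. Aizenberg, *Complex-Valued Neural Networks with Multi-Valued Neurons.* Berlin, Heidelberg: Springer, 2011.

[4] I. Aizenberg, "Adjustments to the proofs of the convergence theorems," online note, as described in [5, Section III].

[5] D. Xu and S. Liang, "Finite convergence of the learning algorithms for a modified multi-valued neuron," *Proc. International Joint Conference on Neural Networks (IJCNN)*, Beijing, 2014.

[6] G. M. Georgiou, "The multivalued and continuous perceptrons," *Proc. World Congress on Neural Networks*, Portland, 1993.

[7] D. Alpay, K. Diki and M. Vajiac, "A note on the complex and bicomplex valued neural networks," arXiv:2202.02354, 2022.

[8] A. B. J. Novikoff, "On convergence proofs on perceptrons," *Proc. Symposium on the Mathematical Theory of Automata*, vol. 12, pp. 615–622, 1962.

[9] V. A. Yakubovich, "Recurrent finitely convergent algorithms for solving systems of inequalities," *Doklady Akademii Nauk SSSR*, vol. 166, no. 6, 1966 (in Russian).

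[10] G. C. Goodwin and K. S. Sin, *Adaptive Filtering, Prediction and Control.* Englewood Cliffs, NJ: Prentice-Hall, 1984.
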